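# A Short Proof of Uniqueness for Ptychography with Background Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ptychography, an object is reconstructed from the diffraction patterns of overlapping regions. We study the case in which the same unknown background is added to every pattern. Melnyk and Römer showed that such data determine all phase objects outside two explicit families. Their proof classifies the solutions of two linear systems according to rank. We give a constructive proof of the same theorem from a single identity, which expresses the missing information as a quotient of two measured differences. The exceptional families appear when all denominators vanish. In a separate argument, we characterize the non-vanishing objects that are determined without prior knowledge of their magnitudes, in any number of dimensions.

## 1 Introduction

Ptychography [1] is a lensless imaging method in which a specimen is moved through a localized beam and a diffraction pattern is recorded at each position. The detector registers only intensities, so reconstruction is a phase retrieval problem. It can be solved because neighboring illuminated regions overlap.

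Wigner Distribution Deconvolution (WDD) [2, 3] is a direct method for this problem. For a discrete object $x\in\mathbb C^d$, it converts the measurements into several diagonals of the matrix $xx^*$, from which the phases are propagated entry by entry. Uniqueness and recovery guarantees along these lines can be found in [4–6].

Experimental data often contain a background that does not depend on the position of the specimen [7]. Melnyk and Römer [8] observed that it corrupts only the zeroth Fourier coefficient of each diagonal. Their main theorem [8, Theorem 12] concerns phase objects, whose entries all have magnitude one. It states that, apart from two families, these objects remain uniquely recoverable.

The proof in [8] is the only one known to us. It obtains the magnitude of a lost coefficient from Plancherel's identity and sets up a linear system for the cosine and sine of its argument. Six lemmas then resolve seven cases, determined by the ranks of two such systems and the parity of $d$. The rank-one case requires a detailed study of intersecting circles.

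We work with differences of entries of the diagonals, which the background does not affect. For a phase object, each entry of the second diagonal is a product of two adjacent entries of the first. This relation is used in [8, (31)] to compare candidate solutions, and the idea of restoring lost coefficients from relations between diagonals goes back to Forstner, Krahmer, Melnyk and Sissouno [9]. Our additional step is to subtract two consecutive instances of the relation. An entry of the first diagonal is then obtained by one division, and the linear systems and their rank analysis are no longer needed. No result of [8] or of any other reference is used in our proofs.

Section 2 fixes the notation and the measurement model. Section 3 contains the results and the reconstruction algorithm. The theorems are proved in Section 4, and Section 5 closes with a brief discussion.

## 2 Preliminaries

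### 2.1 Notation

We keep the conventions of [8]. Let $[d]:=\{0,\dots,d-1\}$ and $\mathbb T:=\{z\in\mathbb C:|z|=1\}$. Vector indices are read modulo $d$. The Fourier matrix, the shift and the entrywise product are given by

$$
F_{j,k}:=e^{-\frac{2\pi i jk}{d}},\qquad (S_jx)_k:=x_{k+j},\qquad (x\circ y)_k:=x_ky_k .
$$

We write $x\sim y$ if $x=\alpha y$ for some $\alpha\in\mathbb T$. The elements of $\mathbb T^d$ are the *phase objects*, and an object without zero entries is *non-vanishing*. The $j$th *diagonal* of $x$ is the vector $x\circ S_j\overline x$, with entries $x_k\overline x_{k+j}$.

### 2.2 Ptychographic measurements

Let $w\in\mathbb C^d$ be a known window with support $[\delta]$, where $\delta<d$. An object $x\in\mathbb C^d$ and an unknown background $b\in\mathbb R^d$ produce the measurements

$$
\tilde Y_{\ell,r}=Y_{\ell,r}+b_\ell,\qquad
Y_{\ell,r}:=\Big|\sum_{s\in[d]}e^{-\frac{2\pi i s\ell}{d}}x_{s-r}w_s\Big|^2,\qquad \ell,r\in[d]. \tag{1}
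$$

An object $x$ is *uniquely determined* within a class of objects if every $y$ in that class which produces the same $\tilde Y$, with any background, satisfies $y\sim x$. The condition on the window is the same as in [8].

**Assumption (A).** For some $0<\gamma\le\delta$, none of the vectors $F[\overline w\circ S_jw]$ with $|j|<\gamma$ has a zero entry.

## 3 Background noise removal

We first record that the measurements determine each diagonal up to an additive constant. This is the WDD identity [6, Lemma 7] combined with the observation in [8, Proposition 8]. The calculation is included for completeness.

**Proposition 1.** *Let Assumption (A) hold, and let $x\in\mathbb C^d$ and $|j|<\gamma$. Then the vector $a^j$ with entries*

$$
a^j_k:=x_k\overline x_{k+j}-\frac1d\sum_{p\in[d]}x_p\overline x_{p+j}
$$

*can be computed from $\tilde Y$ and $w$. Namely, $(Fa^j)_0=0$ and*

$$
(Fa^j)_k=(F\tilde YF^{-1})_{j,k}\Big/\,\overline{(F[\overline w\circ S_jw])_k},\qquad k\in[d]\setminus\{0\}. \tag{2}
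$$

*Proof.* Expanding the square in (1) and using the orthogonality of the exponentials gives

$$
\frac1d\sum_{\ell\in[d]}e^{-\frac{2\pi i j\ell}{d}}\,\tilde Y_{\ell,r}
=\sum_{s\in[d]}x_{s-r}\overline x_{s-r+j}\,w_s\overline w_{s+j}+\frac1d(Fb)_j .
$$

For $k\neq0$, multiply by $e^{2\pi i rk/d}$ and sum over $r$. The background term does not depend on $r$ and drops out. Substituting $p=s-r$, we get

$$
(F\tilde YF^{-1})_{j,k}
=\Big(\sum_{p\in[d]}e^{-\frac{2\pi i pk}{d}}x_p\overline x_{p+j}\Big)\Big(\sum_{s\in[d]}e^{\frac{2\pi i sk}{d}}w_s\overline w_{s+j}\Big).
$$

The first factor equals $(Fa^j)_k$, and the second is the nonzero denominator in (2). Finally, $(Fa^j)_0=0$ because $a^j$ has mean zero. $\square$

### 3.1 Reconstruction and uniqueness for phase objects

The two exceptional families, shown to be ambiguous in [8, Theorem 11], are the following.

- **Type (i):** $x\sim\big(e^{2\pi i km/d}\big)_{k\in[d]}$ for some $m\in[d]$.
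- **Type (ii):** $d$ is even and, for some $m\in[d]$ and $\rho\in(-\pi,\pi)$, we have $x\sim x^1$, where

$$
x^1_k:=e^{-\frac{2\pi i km}{d}}\cdot\begin{cases}1,&k\text{ even},\\ e^{-i\rho/2},&k\text{ odd}.\end{cases}
$$

In [8], type (ii) also lists an object $x^2$, which has $-e^{i\rho/2}$ in place of $e^{-i\rho/2}$. It equals $x^1$ with the parameters $(m+\frac d2,-\rho)$, so the family is the same.

**Theorem 2** (Melnyk and Römer [8, Theorem 12])**.** *Suppose that the window satisfies Assumption (A) with $\gamma\ge3$. Every $x\in\mathbb T^d$ that is of neither type (i) nor type (ii) is uniquely determined within $\mathbb T^d$ by the measurements (1).*

The proof is given in Section 4.1. It shows that the following procedure recovers every such object.

---

**Algorithm 1: Recovery of a phase object**

**Input:** Measurements $\tilde Y$ of a phase object, and the window $w$.

**Step 1:** Compute $a^1$ and $a^2$ from (2).

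**Step 2:** Find one entry of the first diagonal.

- If $a^1_{k+1}\ne a^1_{k-1}$ for some $k$, fix such a $k$ and set $\tilde u_k:=\dfrac{a^2_k-a^2_{k-1}}{a^1_{k+1}-a^1_{k-1}}$.
- Otherwise, if $|a^1_0-a^1_1|=2$, set $k:=0$ and $\tilde u_0:=\frac12(a^1_0-a^1_1)$.
- Otherwise, stop. The object is of type (i) or (ii).

**Step 3:** Set $\tilde u_\ell:=\tilde u_k+a^1_\ell-a^1_k$ for all $\ell\in[d]$.

**Output:** The vector $\tilde x$ with $\tilde x_0:=1$ and $\tilde x_{\ell+1}:=\overline{\tilde u_\ell}\,\tilde x_\ell$ for $\ell\in[d-1]$.

---

### 3.2 Uniqueness for general objects

Two questions are left open in [8]: uniqueness for objects of unknown magnitude, and uniqueness for two-dimensional objects. Proposition 1 also leads to a short answer to both for non-vanishing objects. This part is not needed for Theorem 2.

Let $n\ge1$ and $d\ge2$, and index $x$, $w$ and $b$ by $[d]^n$. Products of indices in exponents are now read as dot products. Define

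$$
P:=\{p\in\mathbb Z^n: p_1,\dots,p_n\ge0,\ p_1+\dots+p_n\le2\}.
$$

**Theorem 3.** *Suppose that $F[\overline w\circ S_jw]$ has no zero entry for any $j\in P-P$. A non-vanishing object $x$ is uniquely determined by (1) among all complex objects if and only if $Fx$ has at least three nonzero entries.*

The proof is given in Section 4.2. For $n=1$, the hypothesis on the window follows from Assumption (A) with $\gamma\ge3$. For $n=2$, the set $P-P$ consists of all $j$ with $|j_1|,|j_2|,|j_1+j_2|\le2$. Up to sign, these are the diagonals $\mathcal D_3$ used in the experiments of [8].

**Remark 4.** Theorem 2 treats $x\in\mathbb T^d$ as prior knowledge, as does the proof in [8]. This cannot be avoided. For even $d$, the object $(1,i,1,i,\dots)$ is of neither type (i) nor type (ii), but its Fourier transform has only two nonzero entries. It is therefore determined within $\mathbb T^d$ and not within $\mathbb C^d$.

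## 4 Proofs

### 4.1 Proof of Theorem 2

Let $x$ be any phase object that produces $\tilde Y$, and put $u_k:=x_k\overline x_{k+1}\in\mathbb T$. By Proposition 1, the vectors $a^1$ and $a^2$ are known. Since

$$
u_\ell-u_k=a^1_\ell-a^1_k\qquad\text{and}\qquad x_{k+1}=\overline{u_k}\,x_k, \tag{3}
$$

a single entry of $u$ determines $x$ up to a global phase.

As $|x_{k+1}|=1$, the second diagonal has entries $x_k\overline x_{k+2}=u_ku_{k+1}$. Subtracting two consecutive entries gives

$$
a^2_k-a^2_{k-1}=u_ku_{k+1}-u_{k-1}u_k=u_k\,\big(a^1_{k+1}-a^1_{k-1}\big). \tag{4}
$$

If $a^1_{k+1}\ne a^1_{k-1}$ for some $k$, then (4) yields $u_k$. If $|a^1_0-a^1_1|=2$, then $u_0$ and $u_1$ are opposite points of $\mathbb T$, so $u_0=\frac12(a^1_0-a^1_1)$. Both conditions and both formulas involve only the data. Hence, if either condition holds, every phase object that produces $\tilde Y$ is equivalent to the output of Algorithm 1.

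Suppose that neither holds. By (3), we then have $u_{k+2}=u_k$ for all $k$, and $u_0/u_1\ne-1$. Thus we can write $u_0=\zeta e^{i\rho/2}$ and $u_1=\zeta e^{-i\rho/2}$ with $\zeta\in\mathbb T$ and $\rho\in(-\pi,\pi)$. For all integers $k\ge0$, the recursion in (3) gives

$$
x_k=x_0\,\zeta^{-k}\cdot\begin{cases}1,&k\text{ even},\\ e^{-i\rho/2},&k\text{ odd}.\end{cases}
$$

If $d$ is odd, then $u_0=u_d=u_1$, so $\rho=0$. For either parity of $d$, the equation $x_d=x_0$ now gives $\zeta^d=1$. Therefore $x$ is of type (i) if $d$ is odd and of type (ii) if $d$ is even. These are the objects that the theorem excludes. $\square$

### 4.2 Proof of Theorem 3

We consider the difference of two rank-one matrices, a standard device in phase retrieval [10]. A related argument, which passes from such a difference to its factors, is used for ambiguity functions on $L^2$ in [11, Lemma 6.1]. The link between the number of frequencies of a signal and the span of its shifts is the classical principle behind Prony's method.

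**Sufficiency.** Let $Fx$ have at least three nonzero entries, and let $y$ produce the same measurements as $x$. The proof of Proposition 1 applies on $[d]^n$, with $d^{-n}$ in place of the factor $d^{-1}$. It shows that, for $j\in P-P$, the number

$$
c_j:=x_k\overline x_{k+j}-y_k\overline y_{k+j}
$$

does not depend on $k$. Define the column vectors $\xi_k:=(x_{k+p})_{p\in P}$ and $\eta_k:=(y_{k+p})_{p\in P}$. Then

$$
T:=\xi_k\xi_k^*-\eta_k\eta_k^*=(c_{q-p})_{p,q\in P}
$$

is the same matrix for all $k$, and its rank is at most two.

Assume that $T\ne0$, and let $v\in\ker T$. For every $k$,

$$
(\xi_k^*v)\,\xi_k=(\eta_k^*v)\,\eta_k\qquad\text{and}\qquad|\xi_k^*v|=|\eta_k^*v|,
$$

where the second equation comes from $v^*Tv=0$. If $\xi_k^*v\ne0$, these equations give $\xi_k\sim\eta_k$ and hence $T=0$. So all $\xi_k$ lie in $V:=(\ker T)^\perp$, a space of dimension at most two.

For $m\in[d]^n$, let $z_m:=(e^{2\pi i m_1/d},\dots,e^{2\pi i m_n/d})$. In multi-index notation, $V$ contains

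$$
\sum_{k\in[d]^n}e^{-\frac{2\pi i k\cdot m}{d}}\,\xi_k=(Fx)_m\,\big(z_m^{\,p}\big)_{p\in P}.
$$

Thus $V$ contains the vector $(z^p)_{p\in P}$ of all monomials of degree at most two at three distinct points $z\in\mathbb C^n$. For each of these points, there is a product of two affine functions that is nonzero there and vanishes at the other two. The three vectors are therefore linearly independent, contradicting $\dim V\le2$.

Hence $T=0$. Since $c_0=0$ and $x$ is non-vanishing, $\theta_k:=y_k/x_k$ lies in $\mathbb T$ for all $k$. For each standard unit vector $j$, the equation $c_j=0$ gives $\theta_k\overline\theta_{k+j}=1$. So $\theta$ is constant and $y\sim x$.

**Necessity.** If $Fx$ has at most two nonzero entries, write

$$
x_k=\alpha\, e^{\frac{2\pi i k\cdot m}{d}}+\beta\, e^{\frac{2\pi i k\cdot m'}{d}},\qquad m\ne m',\quad\alpha\ne0 .
$$

Then

$$
Y_{\ell,r}=\Big|\alpha\, e^{-\frac{2\pi i r\cdot m}{d}}(Fw)_{\ell-m}+\beta\, e^{-\frac{2\pi i r\cdot m'}{d}}(Fw)_{\ell-m'}\Big|^2 .
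$$

Only the mixed term of this square depends on $r$, and it involves the coefficients only through $\alpha\overline\beta$. Replacing $(\alpha,\beta)$ by $(2\alpha,\beta/2)$ therefore changes $Y_{\ell,r}$ by a function of $\ell$ alone, which can be absorbed into the background. The new object is not equivalent to $x$, because the magnitude of its $m$th Fourier coefficient has doubled. $\square$

## 5 Conclusion and discussion

A background hides the mean of each diagonal and preserves the differences of its entries. For phase objects, identity (4) recovers the first diagonal from these differences. This gives the theorem of Melnyk and Römer with the same hypotheses and the same exceptional families, together with an explicit reconstruction. For non-vanishing objects of unknown magnitude, the only obstruction is a Fourier transform with at most two nonzero entries.

Both theorems concern exact data of the form (1), and we make no claim about stability. In the presence of further noise, it would be natural to use (4) for all $k$ at once, as a least-squares problem for the mean of the first diagonal. Theorem 3 establishes uniqueness only. It does not analyze the algorithm proposed in [8] for general objects.
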